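# Solving Many Rich Constraints through Sampled State Augmentation and Reward Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Mai, Varakantham and Hoang convert a constrained MDP into an unconstrained one by storing the accumulated costs in the state and penalizing rewards. Their main theorem shows that a large penalty makes optimal policies feasible. It assumes a policy that never exceeds the budget, and it can lose all of the reward. With $K$ constraints, this formulation and the approximation algorithms that followed it need a number of states exponential in $K$.

We store a small random sample of the visited states instead. For any feasible mix of expected-cost, VaR and CVaR constraints, we obtain an unconstrained MDP in which every optimal policy earns at least the constrained optimum. Expected-cost constraints hold exactly, and the others hold up to a budget factor $1+\epsilon$ and a risk error $\delta$. The sample takes $|S|^{O(L\epsilon^{-2}\log(1/\delta))}$ values, independently of $K$, where $L$ compares the costs of a trajectory with the budgets. For bounded $L$ this gives a polynomial-time approximation scheme for arbitrarily many constraints. For worst-case constraints we remove $\delta$, with $\log K$ in place of $\log(1/\delta)$.

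Both exponents are optimal up to a constant factor for running time, under Gap-ETH. The first is also optimal for memory, unconditionally.

## 1 Introduction

A limit on cumulative cost can be imposed (a) on every trajectory, (b) on the mean, (c) on the probability of exceeding a budget (VaR), or (d) on the mean excess over the budget (CVaR). Applications may impose many limits at once. A delivery robot, for instance, may have a separate noise budget for every household near its route. We ask how much must be added to the state so that reward penalties can enforce all of them.

***Related Work:*** Jiang et al. [1] add the accumulated cost $D$ to the state and charge $\lambda D$ to each trajectory with $D>c_{\max}$. Let $\Psi^*$ be the unconstrained optimum, $\overline\Psi$ the optimum under the worst-case constraint, and
$$\phi^*=c_{\max}-\max_\pi\mathbb E_\pi\big[D\,\mathbf 1\{D\le c_{\max}\}\big].$$
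Their Theorem 3.5 states that every optimal policy meets the expected-cost constraint once $\lambda\ge(\Psi^*-\overline\Psi)/\phi^*$. They also treat the other three types, and their Appendix D handles $K$ constraints with $K$ cost coordinates.

Cost augmentation also underlies [2, 3], and recent methods still keep one coordinate per cost [4, 5]. The strongest computational guarantees we know are the bicriteria schemes of McMahan and Zhu [6] and McMahan [7]. They attain the optimal reward with slightly enlarged budgets, in time that is polynomial for constant $K$ and exponential in $K$. The algorithms for multi-dimensional percentile queries in [8] are also exponential in the number of constraints.

We use several known ideas.

- Sparse approximation by sampling is familiar from [9, 10], and sampling is known to withstand an adversary who sees the sample [11, 12].
- A single weighted reward cannot express expected-cost constraints in general [13], whereas a mixture of $K+1$ deterministic policies can solve them [14].
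- Our derandomization combines pessimistic estimators [15] with the betting view of probability [16].
- Our hard instances use the Gale–Berlekamp switching game. A related amplification appears in the hardness of discrepancy [17].

**Contributions:**

- We strengthen the main theorem of [1] from feasibility to feasibility with optimal reward, without assuming a worst-case feasible policy. The new theorem covers any mix of constraints on a state space whose size does not depend on $K$ (Theorem 3.4).
- We obtain, to our knowledge, the first polynomial-time approximation scheme for an unbounded number of VaR and CVaR constraints, for instances of bounded load (Theorem 4.1).
- We solve the penalized problem for any monotone penalty, with no failure probability and no reward loss, in quasi-polynomial time for bounded load (Theorem 4.2).
- We prove matching lower bounds in all parameters of the exponents (Theorems 5.1 and 5.2).

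## 2 Constrained Markov Decision Process

Consider a finite MDP with states $S$, actions $A$, transition kernel $p$, initial state $s_0$ and steps $t=0,\dots,T$. Put $H=T+1$. Policies may be randomized and history dependent. Write
$$R=\sum_{t=0}^T\gamma^tr(s_t,a_t),\qquad J(\pi)=\mathbb E_\pi[R],\qquad \Psi^*=\max_\pi J(\pi).$$
There are $K$ costs $d^k:S\to\mathbb R_+$, with totals $D^k=\sum_{t=0}^Td^k(s_t)$. We divide each cost by its positive budget, so that all budgets equal 1. The problem is
$$\mathrm{OPT}=\max_\pi J(\pi)\quad\text{s.t.}\quad\mathbb E_\pi[f_k(D^k)]\le b_k,\quad k=1,\dots,K.\tag{RC-CMDP}$$

Each constraint has one of the types below. A policy is **$(\epsilon,\delta)$-feasible** if it meets the condition in the last column for every $k$.

| Type | $f_k(x)$ | $b_k$ | Condition |
|---|---|---|---|
| Risk-neutral (RN) | $x$ | $1$ | $\mathbb E[D^k]\le1$ |
| VaR | $\mathbf 1\{x>1\}$ | $\alpha_k$ | $P(D^k>1+\epsilon)\le\alpha_k+\delta$ |
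| CVaR | $(x-1)^+$ | $\beta_k$ | $\mathbb E[(D^k-1-\epsilon)^+]\le(1+\epsilon)\beta_k+\epsilon\delta$ |

As in [1], CVaR means the expected excess over the budget. A worst-case constraint is a VaR constraint with $\alpha_k=0$. All data are rational, and $|I|$ denotes the input length with $T$ in unary.

Let $\mathcal R$ index the VaR and CVaR constraints. Put $w(s)=\max_{k\in\mathcal R}d^k(s)$, or $0$ if $\mathcal R$ is empty. The **load** is
$$L=\max\Big\{1,\ \max_\tau\sum_{t=0}^Tw(s_t)\Big\},$$
where $\tau$ ranges over all possible trajectories. It can be computed by backward induction. For example, suppose each budget is at least a fraction $\varrho\le1$ of $H$ times the largest one-step value of its cost. Then $L\le1/\varrho$, whatever $K$ and $H$ are.

## 3 Sample Augmented Formulation for Safe RL

### 3.1 Extended MDP Reformulation

Fix $\epsilon\in(0,1/2]$ and a positive integer $m$. Put $\eta=\epsilon/5$ and $B=\lceil3mL\rceil$. Let $Z$ consist of the multisets of at most $B$ states, together with an overflow symbol $\bot$. Then
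$$|Z|\le(|S|+1)^B+1.$$

The extended state at time $t$ is $(s_t,z_t)$, with $z_0=\emptyset$. After the action is chosen, $s_{t+1}$ is drawn from $p$. Independently, $mw(s_t)$ is rounded at random to its floor or ceiling, giving an integer $n_t$ of mean $mw(s_t)$. We then set $z_{t+1}=z_t\oplus n_ts_t$. This operation adds $n_t$ copies of $s_t$, and it returns $\bot$ if the size would exceed $B$ or if $z_t=\bot$.

One sample estimates all the costs. For $k\in\mathcal R$ define
$$y^k(z)=\frac1{1+\eta}\Big(\frac1m\sum_{s\in z}\frac{d^k(s)}{w(s)}-\eta\Big)^+,\qquad y^k(\bot)=0.$$
Set $X^k=y^k(z_H)$ for $k\in\mathcal R$, and $X^k=D^k$ for RN constraints.

A **penalty lottery** is a finite list of vectors $\lambda^i\in\mathbb R_+^K$ with probabilities $\nu_i>0$. The index $i$ is drawn at the start of the episode and kept in the state. The unconstrained problem is
$$\max_\pi\ \mathbb E_\pi\Big[R-\sum_{k=1}^K\lambda^i_kf_k(X^k)\Big].\tag{SMDP}$$
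This is an ordinary finite-horizon MDP, since RN penalties are charged step by step and the others are terminal rewards. Each of its policies can be run in the original MDP, because the agent can draw $i$ and the $n_t$ itself.

### 3.2 Theoretical Properties

The argument has three steps. All proofs are in the appendix.

1. Lemma 3.1 controls the sampling error, even though the policy sees the sample.
2. Lemma 3.2 transfers the constraints between true and estimated costs.
3. Lemma 3.3 replaces constraints by penalties without loss.

For $k\in\mathcal R$ let
$$D^k_t=\sum_{u<t}d^k(s_u),\qquad \widehat D^k_t=\frac1m\sum_{u<t}n_u\frac{d^k(s_u)}{w(s_u)},$$
with $0/0=0$. Define
$$U^k_t=\widehat D^k_t-(1+\eta)D^k_t,\qquad V^k_t=\frac{D^k_t}{1+\eta}-\widehat D^k_t,\qquad O_t=\exp\sum_{u<t}\big(n_u-2mw(s_u)\big).$$
Finally, let $\psi(x)=(x-\epsilon/2)^+/(1+\epsilon/2)$, applied coordinatewise to vectors. It satisfies
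$$(x-1-\epsilon)^+=(1+\epsilon/2)\,(\psi(x)-1)^+.\tag1$$

**Lemma 3.1.** *After any history, averaging over $n_t$ does not increase any of $e^{\eta mU^k_t}$, $e^{\eta mV^k_t}$ and $O_t$ from time $t$ to $t+1$. Moreover, on every trajectory:*

- *(a) $y^k(z_H)\le D^k+(U^k_H-\eta)^+$.*
- *(b) If $z_H\ne\bot$, then $\psi(D^k)\le y^k(z_H)+(V^k_H-\eta)^+$.*
- *(c) If $z_H=\bot$, then $O_H>e^{mL}$.*

For the rest of this section fix $\delta\in(0,1/2]$, and put $\rho=\delta/3$ and $m=\lceil\eta^{-2}\ln(1/\rho)\rceil$. Let $\widehat b_k$ equal $1$, $\alpha_k+\rho$ or $\beta_k+\eta\rho$ for an RN, VaR or CVaR constraint, respectively. Define
$$G_k(\pi)=\mathbb E_\pi[f_k(X^k)]-\widehat b_k.$$

**Lemma 3.2.** *Every policy $\pi$ of the extended MDP satisfies $G_k(\pi)\le\mathbb E_\pi[f_k(D^k)]-b_k$ for all $k$. If $G(\pi)\le0$, then $\pi$ is $(\epsilon,\delta)$-feasible.*

The lemma uses no union bound over $k$, which is why $m$ does not depend on $K$. The next lemma is a polyhedral form of the classical mixing argument [14].

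**Lemma 3.3.** *Suppose some policy has $G(\pi)\le0$, and let $\widehat J=\max\{J(\pi):G(\pi)\le0\}$. There is $\lambda^*\ge0$ such that $J(\pi)-\lambda^*\cdot G(\pi)\le\widehat J$ for all $\pi$. In every neighborhood of $\lambda^*$ there is a lottery of at most $K+1$ vectors for which every optimal policy of (SMDP) has $G(\pi)\le0$ and $J(\pi)=\widehat J$.*

These lemmas give the main result.

**Theorem 3.4 (Reduction for any number of constraints).** *Let (RC-CMDP) be feasible. The sample space has size*
$$|Z|\le(|S|+1)^{O(L\epsilon^{-2}\log(1/\delta))}.$$
*There is a lottery of at most $K+1$ penalty vectors such that every optimal policy $\pi$ of (SMDP) is $(\epsilon,\delta)$-feasible and has $J(\pi)\ge\mathrm{OPT}$.*

*Moreover, let $\pi^\circ$ be any feasible policy, with margins $\xi_k=b_k-\mathbb E_{\pi^\circ}[f_k(D^k)]$, and let $\zeta>0$. The lottery can be chosen so that each of its vectors satisfies*
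$$\sum_k\lambda^i_k\,\xi_k\le\Psi^*-J(\pi^\circ)+\zeta.\tag2$$

To compare with [1], suppose all constraints are RN. Theorem 3.4 then gives exact feasibility and exact optimality. If the worst-case problem is feasible, as [1] requires, its optimal policy has margins $\xi_k\ge\phi^k$, where $\phi^k$ is the value of $\phi^*$ for cost $k$. Hence (2) gives
$$\sum_k\lambda^i_k\phi^k\le\Psi^*-\overline\Psi+\zeta.$$
The threshold in [1, Proposition D.2], for their form of penalty, requires each of the $K$ terms to exceed $\Psi^*-\overline\Psi$. Theorem 3.4 also applies when $\phi^k=0$, or when no worst-case feasible policy exists.

Randomizing the penalty is necessary. Consider a single choice between reward 0 at cost 0 and reward 1 at cost $x>1$, under one RN constraint. Here $\mathrm{OPT}=1/x$, which can be arbitrarily close to 1. Any fixed penalty has a deterministic optimal policy, and that policy is either infeasible or earns 0. Above the threshold of [1], it earns 0.

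## 4 Safe Planning Algorithms

### 4.1 Planning with the Random Sample

The conditions $G(\pi)\le0$ are ordinary expected-cost constraints on $S\times Z$. A policy can therefore be found by linear programming, without first finding the lottery.

**Theorem 4.1 (Approximation scheme).** *In time $|I|^{O(1)}(|S|+1)^{O(L\epsilon^{-2}\log(1/\delta))}$ one can either certify that (RC-CMDP) is infeasible or compute an $(\epsilon,\delta)$-feasible policy. This policy depends only on $(t,s_t,z_t)$, and its reward is at least $\mathrm{OPT}$ whenever the problem is feasible.*

### 4.2 Planning without a Failure Probability

Worst-case constraints allow no sampling failure. In this subsection we sample all costs, so $\mathcal R=\{1,\dots,K\}$, and we take $m=\lceil\eta^{-2}\ln(8K+8)\rceil$. Let $F:\mathbb R_+^K\to[0,\infty]$ be a penalty that is nondecreasing in each coordinate and can be evaluated in polynomial time. The penalties of [1] have this form.

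We let an opponent choose $n_t$, and we let the planner bet on that choice at almost fair odds. If the planner's wealth reaches 1, the penalty is waived. An opponent who overstates the costs thus makes the planner rich. At execution time the agent plays both roles, and it chooses $n_t$ so that the wealth stays low and the costs are not understated.

Put $\sigma=1/(8H)$. The wealth $\theta$ lies in $\{0,\sigma,2\sigma,\dots,1\}$ and starts at $\theta_0=1/8$. A **bet** at $(s,\theta)$ assigns a new wealth $\theta^n$ to each of the one or two possible roundings $n$ of $mw(s)$. It must satisfy $\mathbb E_n[\theta^n]\le\theta+\sigma$ under the rounding distribution. With $0\cdot\infty=0$, define
$$W_H(s,z,\theta)=\begin{cases}-F(y(z))&\theta<1,\\0&\theta=1,\end{cases}$$
$$W_t(s,z,\theta)=\max_{a,\ \text{bet}}\ \min_n\Big\{\gamma^tr(s,a)+\sum_{s'}p(s'|s,a)\,W_{t+1}(s',z\oplus ns,\theta^n)\Big\}.\tag3$$

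The executed policy plays the maximizing action and bet in (3). It also keeps the true costs, which are never used to index the table $W$. With them it evaluates
$$\Gamma_t=e^{-\eta^2m}\Big(O_t+\sum_ke^{\eta mV^k_t}\Big),$$
and it selects the $n_t$ that minimizes $\theta^{n_t}+\Gamma_{t+1}$ up to an additive error $\sigma$.

**Theorem 4.2 (Arbitrary monotone penalties).** *The deterministic policy $\pi$ above can be computed and executed in time $|I|^{O(1)}(|S|+1)^{O(L\epsilon^{-2}\log(2K))}$. With $D=(D^1,\dots,D^K)$, it satisfies*
$$\mathbb E_\pi\big[R-F(\psi(D))\big]\ \ge\ W_0(s_0,\emptyset,\theta_0)\ \ge\ \max_{\pi'}\mathbb E_{\pi'}\big[R-F(D)\big].$$

This gives explicit thresholds in the style of [1]. They hold for all $K$ budgets jointly and need no lottery.

**Corollary 4.3.** *Suppose the worst-case problem with all $K$ budgets is feasible, with optimum $\overline\Psi$. Let $\lambda,\alpha,\beta>0$. In each case below, $J(\pi)\ge\overline\Psi$.*

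- *(i) If $F=0$ on $[0,1]^K$ and $F=\infty$ elsewhere, then $\max_kD^k\le1+\epsilon$ with probability one.*
- *(ii) If $F(x)=\lambda\mathbf 1\{\max_kx_k>1\}$ and $\lambda\ge(\Psi^*-\overline\Psi)/\alpha$, then $P_\pi(\max_kD^k>1+\epsilon)\le\alpha$.*
- *(iii) If $F(x)=\lambda(\max_kx_k-1)^+$ and $\lambda\ge(\Psi^*-\overline\Psi)/\beta$, then $\mathbb E_\pi[(\max_kD^k-1-\epsilon)^+]\le(1+\epsilon)\beta$.*

With the penalty in (i), feasibility need not be known in advance. By Theorem 4.2, $W_0=-\infty$ certifies infeasibility, and a finite $W_0$ yields an $(\epsilon,0)$-feasible policy.

## 5 Lower Bounds

No other state augmentation achieves a better exponent. Say that a policy has **$M$ memory states** if it keeps a variable $z_t$ with $M$ possible values, and draws $(a_t,z_{t+1})$ from a distribution depending only on $t$, $s_t$, $z_t$ and a seed drawn before the episode. The seed is not counted, so lotteries are free.

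Both theorems below hold when all constraints are VaR with $\alpha_k=0$. They also hold when all are CVaR with $\beta_k=0$.

**Theorem 5.1 (Memory).** *There is an absolute constant $c_0>0$ with the following property. For all $L\ge2$ and $\epsilon,\delta\in(0,c_0]$, there are feasible instances with load at most $L$ and arbitrarily large $|S|$ on which every $(\epsilon,\delta)$-feasible policy has at least*
$$\tfrac12\,|S|^{\,c_0L\epsilon^{-2}\log(1/\delta)}$$
*memory states.*

For running time we assume **Gap-ETH** [18, 19]. It asserts that, for some constants $\kappa_0,c_*>0$, no $O(2^{c_*v})$-time algorithm distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment falsifies at least a fraction $\kappa_0$ of the clauses.

**Theorem 5.2 (Time).** *Under Gap-ETH there is $c_1>0$ such that the following holds for every fixed $L\ge2$ and $\epsilon\in(0,c_1]$. Among instances of load at most $L$, no algorithm distinguishes feasible instances from those with no $(\epsilon,\delta)$-feasible policy*

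- *(a) in time $O\big(|I|^{c_1L\epsilon^{-2}\log(1/\delta)}\big)$, for any fixed $\delta\in(0,c_1]$, or*
- *(b) in time $O\big(|I|^{c_1L\epsilon^{-2}\log(2K)}\big)$, for $\delta=0$.*

The algorithms of Section 4 make this distinction, so their exponents are optimal up to a constant factor. In particular, under Gap-ETH, a polynomial running time for general $K$ cannot dispense with either the risk error or the bound on the load.

## 6 Conclusion

A sample of $O(L\epsilon^{-2}\log(1/\delta))$ visited states can replace a cost vector of any dimension, and this size is optimal. With suitable penalties, the resulting unconstrained MDP delivers both feasibility and optimal reward, up to the stated slack for VaR and CVaR constraints.

The lottery of Theorem 3.4 depends on the model, as a Lagrange multiplier does, and we prove only that it exists. Our algorithms assume a known model. For constant $K$, the methods of [6, 7] depend more mildly on $\epsilon$ and $L$. We report no experiments.

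## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 3.1

Let $n$ be the random rounding of $\mu=i+\varphi$, where $i\ge0$ is an integer and $\varphi\in[0,1)$. For $x\in[0,1]$ and real $h$,
$$\mathbb E\,e^{hxn}=e^{hxi}\big(1+\varphi(e^{hx}-1)\big)\le\exp\big(\mu(e^{hx}-1)\big)\le\exp\big(\mu x(e^h-1)\big).$$
The first inequality uses $1+u\le e^u$ twice, and the second uses convexity.

Take $\mu=mw(s_t)$ and $x=d^k(s_t)/w(s_t)$, so that $\mu x=md^k(s_t)$. With $h=\eta$ and $h=-\eta$, the expected one-step factors of $e^{\eta mU^k}$ and $e^{\eta mV^k}$ are at most
$$\exp\big(\mu x(e^\eta-1-\eta-\eta^2)\big)\le1\qquad\text{and}\qquad\exp\Big(\mu x\big(e^{-\eta}-\tfrac1{1+\eta}\big)\Big)\le1.$$
With $x=h=1$, the expected factor of $O$ is at most $e^{\mu(e-3)}\le1$.

Write $y=y^k(z_H)$, and drop the indices $k$ and $H$ elsewhere.

(a) If $z_H=\bot$, then $y=0$. Otherwise $y=\big(D+(U-\eta)/(1+\eta)\big)^+\le D+(U-\eta)^+$.

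(b) We have $\widehat D\le(1+\eta)y+\eta$, so
$$D=(1+\eta)(\widehat D+V)\le(1+\eta)^2y+2\eta(1+\eta)+(1+\eta)(V-\eta)^+.$$
Since $\eta=\epsilon/5\le1/10$, we have $(1+\eta)^2\le1+\epsilon/2$ and $2\eta(1+\eta)\le\epsilon/2$. Therefore $D-\epsilon/2\le(1+\epsilon/2)\big(y+(V-\eta)^+\big)$, which gives (b).

(c) Overflow implies $\sum_tn_t>3mL$, whereas $\sum_tw(s_t)\le L$. ∎

### A.2 Proof of Lemma 3.2

Both claims are immediate for RN constraints. Fix $k\in\mathcal R$ and use the abbreviations of A.1. Under any policy, the three processes of Lemma 3.1 are supermartingales starting at 1. Markov's inequality gives $P(U>\eta+x)\le\rho e^{-\eta mx}$ for $x\ge0$. Integrating, and using $\eta^2m\ge1$, we get
$$P(U>\eta)\le\rho,\qquad\mathbb E(U-\eta)^+\le\frac\rho{\eta m}\le\eta\rho.$$
The same bounds hold for $V$. By Lemma 3.1(c),
$$L\,P(z_H=\bot)\le Le^{-mL}\le e^{-m}\le\eta\rho.$$
The last step holds because $m-\ln(1/\rho)\ge\eta^{-2}-1\ge\ln(1/\eta)$.

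By Lemma 3.1(a),
$$P(y>1)\le P(D>1)+\rho,\qquad\mathbb E(y-1)^+\le\mathbb E(D-1)^++\eta\rho.$$
This proves the first claim.

Now assume $G_k(\pi)\le0$. For a VaR constraint, (1) and Lemma 3.1(b) give
$$P(D>1+\epsilon)\le P(y>1)+P(V>\eta)+P(z_H=\bot)\le\alpha_k+3\rho=\alpha_k+\delta.$$
For a CVaR constraint, use Lemma 3.1(b) when there is no overflow, and $\psi(D)\le L$ when there is. Then
$$\mathbb E(\psi(D)-1)^+\le\mathbb E(y-1)^++2\eta\rho\le\beta_k+\eta\delta.$$
By (1), $\mathbb E(D-1-\epsilon)^+\le(1+\epsilon/2)(\beta_k+\eta\delta)\le(1+\epsilon)\beta_k+\epsilon\delta$. ∎

### A.3 Proof of Lemma 3.3

Policies of a finite-horizon finite MDP are equivalent to mixtures of finitely many deterministic history-dependent policies. Thus $Q=\{(J(\pi),G(\pi))\}\subset\mathbb R^{K+1}$ is a polytope, and linear programming duality supplies $\lambda^*$.

Let $C=\mathbb R_-\times\mathbb R_+^K$ and $\mathcal P=Q+C$. This polyhedron is pointed, and its vertices belong to $Q$. The functional $(1,-\lambda^*)$ has maximum $\widehat J$ on $\mathcal P$. It attains this maximum on a face of dimension at most $K$ that contains $(\widehat J,0)$. By the Minkowski–Weyl and Carathéodory theorems,
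$$(\widehat J,0)\in\sum_i\nu_ix_i+C\tag4$$
for a convex combination, with positive weights, of at most $K+1$ vertices $x_i$ of that face.

Each $x_i$ is the unique maximizer over $\mathcal P$ of some linear functional. Since $x_i+C\subseteq\mathcal P$, that functional can be scaled to $(1,-\mu^i)$ with $\mu^i>0$. For $h\in(0,1)$ put $\lambda^i=(1-h)\lambda^*+h\mu^i$. Then $x_i$ is also the unique maximizer of $(1,-\lambda^i)$, and $\lambda^i\to\lambda^*$ as $h\to0$.

Conditionally on $i$, the objective of (SMDP) equals $J-\lambda^i\cdot G$ up to a constant. Every optimal policy therefore attains $x_i$ conditionally on $i$, and attains $\sum_i\nu_ix_i$ overall. By (4), it has $G\le0$ and $J\ge\widehat J$. The definition of $\widehat J$ then forces $J=\widehat J$. ∎

### A.4 Proofs of Theorems 3.4 and 4.1

The bound on $|Z|$ follows from $B=\lceil3mL\rceil$.

Run an optimal policy of (RC-CMDP) in the extended MDP, ignoring the sample. By Lemma 3.2 it has $G\le0$, so $\widehat J\ge\mathrm{OPT}$. Take the lottery from Lemma 3.3. Every optimal policy of (SMDP) then has $J=\widehat J$ and $G\le0$, and it is $(\epsilon,\delta)$-feasible by Lemma 3.2.

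Lemma 3.2 also gives $G(\pi^\circ)\le-\xi$. Hence
$$J(\pi^\circ)+\lambda^*\cdot\xi\le J(\pi^\circ)-\lambda^*\cdot G(\pi^\circ)\le\widehat J\le\Psi^*.$$
Taking the vectors $\lambda^i$ close enough to $\lambda^*$ proves (2).

For Theorem 4.1, maximize $J$ subject to $G\le0$ using the occupation-measure linear program [20] on the states $(t,s,z)$. Its size is polynomial in $|I|$ and $|Z|$. If it is infeasible, so is (RC-CMDP), by Lemma 3.2. Otherwise its solution gives a Markov policy with $G\le0$ and reward $\widehat J$, and the argument above applies. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

The table has $O(H^2|S||Z|)$ entries, and each entry involves $O(H^2|A|)$ choices of action and bet. Computing $\Gamma$ to accuracy $\sigma/2$ takes time polynomial in $|I|$ and $B$. This gives the time bound.

Recursion (3) computes the value of a finite game of perfect information. Thus $W_0$ is at least the expected payoff that any history-dependent planner guarantees against every opponent. The maximizers in (3) guarantee $W_0$ against every opponent.

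**The second inequality.** Let $\pi'$ be a deterministic history-dependent maximizer of $\mathbb E[R-F(D)]$. Define
$$\Phi_t=e^{-\eta^2m}\sum_ke^{\eta mU^k_t},$$
so that $\Phi_0\le1/8=\theta_0$. Let the planner take the actions of $\pi'$. While $\theta_t<1$, it bets
$$\theta^n=\min\{1,\ \sigma\lceil\Phi^n_{t+1}/\sigma\rceil\},$$
where $\Phi^n_{t+1}$ is the value of $\Phi_{t+1}$ if $n_t=n$. Once $\theta_t=1$, it bets $\theta^n=1$.

At all times, either $\theta_t=1$ or $\theta_t\ge\Phi_t$. The bets are admissible, because when $\theta_t<1$ Lemma 3.1 gives
$$\mathbb E_n[\theta^n]\le\Phi_t+\sigma\le\theta_t+\sigma.$$

If $\theta_H=1$, the terminal payoff is $0\ge-F(D)$. Otherwise $\Phi_H<1$, so $U^k_H<\eta$ for all $k$. Lemma 3.1(a) then gives $y(z_H)\le D$, and the terminal payoff is again at least $-F(D)$. The opponent does not affect the law of the states and actions. Hence $W_0\ge\mathbb E_{\pi'}[R-F(D)]$.

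**The first inequality.** For any admissible bet, Lemma 3.1 gives
$$\mathbb E_n[\theta^n+\Gamma^n_{t+1}]\le\theta_t+\Gamma_t+\sigma.$$
The choice of $n_t$ made by $\pi$ therefore increases $\theta+\Gamma$ by at most $2\sigma$. Since $\Gamma_0=(K+1)e^{-\eta^2m}\le1/8$, every trajectory has
$$\theta_H+\Gamma_H\le\tfrac18+\tfrac18+2H\sigma=\tfrac12.$$

Consequently $\theta_H<1$, every $V^k_H<\eta$, and $O_H<e^{\eta^2m}\le e^{mL}$. By Lemma 3.1(c) there is no overflow, and by Lemma 3.1(b) we have $\psi(D)\le y(z_H)$. The terminal payoff is thus $-F(y(z_H))\le-F(\psi(D))$.

The rule for choosing $n_t$ is one particular opponent. Therefore
$$W_0\le\mathbb E_\pi[R-F(y(z_H))]\le\mathbb E_\pi[R-F(\psi(D))].$$

**The corollary.** Each of the three penalties vanishes on $[0,1]^K$. Comparing with an optimal worst-case policy gives
$$J(\pi)-\mathbb E_\pi F(\psi(D))\ge\overline\Psi.$$
Hence $J(\pi)\ge\overline\Psi$ and $\mathbb E_\pi F(\psi(D))\le\Psi^*-\overline\Psi$. The three conclusions now follow from (1). ∎

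### A.6 A Family of Hard Instances

Fix $\kappa\in(0,1]$, and take $\epsilon$ and $\delta$ small enough for the following choices. Put
$$g=\lfloor L/2\rfloor,\qquad q=\Big\lfloor\frac{\kappa^2}{48\epsilon^2}\Big\rfloor\ge1.$$
Let $j\ge1$ be an integer with $2^j\delta\le\kappa^2/24$, and put $N=gjq$. For $\delta>0$ we take the largest such $j$, which gives
$$N=\Theta_\kappa\big(L\epsilon^{-2}\log(1/\delta)\big).\tag5$$

**States.** Take an $\ell$-regular bipartite multigraph with $N$ vertices on each side. A *labeling* of a vertex assigns a sign to each incident edge. An episode visits a blank state, the left vertices in order, a second blank state, and then the right vertices in order. The state at a vertex consists of that vertex and a labeling of it. Thus each edge $e$ receives a left sign $x_e$ and a right sign $x'_e$. All rewards are zero, and $|S|\le2N2^\ell+2$.

**Costs.** By König's theorem, the edges split into $\ell$ perfect matchings. Cut each matching into $g$ *batches* of $jq$ edges, and arrange each batch as a $j\times q$ array.

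There is one constraint for every batch, every choice of row signs $\chi\in\{\pm1\}^j$ and every choice of column signs $\omega\in\{\pm1\}^q$. Hence $K=g\ell2^{j+q}$. For this constraint, the edge $e$ in position $(i,h)$ of the batch charges
$$\frac{1+\chi_i\omega_hx_e}{2jq}\ \text{ at its left end},\qquad\frac{1-\chi_i\omega_hx'_e}{2jq}\ \text{ at its right end}.$$
A batch is a matching, so $w(s)\le1/(jq)$. The load is therefore at most $2N/(jq)=2g\le L$. Writing $\Delta_{ih}=(x_e-x'_e)/2\in\{0,\pm1\}$, the total cost is
$$D^k=1+\frac1{jq}\sum_{i,h}\chi_i\omega_h\Delta_{ih}.$$
If $x=x'$, all budgets are met exactly. Call a trajectory *far* if $x$ and $x'$ differ on at least a fraction $\kappa$ of the edges.

**Lemma A.1.** *Suppose all constraints are VaR with $\alpha_k=0$, or all are CVaR with $\beta_k=0$. Then every $(\epsilon,\delta)$-feasible policy has $P(\mathrm{far})\le1/2$.*

*Proof.* Fix a far trajectory. Choose a batch and $\omega$ uniformly at random, and let
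$$Y=\frac1{jq}\sum_i\Big|\sum_h\omega_h\Delta_{ih}\Big|.$$
A sum of $u\le q$ independent uniform signs has second moment $u$ and fourth moment at most $3u^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{u/3}\ge u/\sqrt{3q}$. On average a batch has at least $\kappa jq$ nonzero entries, so
$$\mathbb EY\ge\frac\kappa{\sqrt{3q}}\ge4\epsilon.$$
Cauchy–Schwarz gives $\mathbb EY^2\le1/q$. By the Paley–Zygmund inequality,
$$P(Y>2\epsilon)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac{\kappa^2}{12}.$$
At least one of the $2^j$ choices of $\chi$ gives $D^k=1+Y$. So a far trajectory has $D^k>1+2\epsilon$ for at least a fraction $2^{-j}\kappa^2/12$ of the constraints.

An $(\epsilon,\delta)$-feasible policy has $P(D^k>1+2\epsilon)\le\delta$ for every $k$. For VaR this is immediate, and for CVaR it follows from Markov's inequality. Averaging over $k$ gives
$$P(\mathrm{far})\le\frac{12\cdot2^j\delta}{\kappa^2}\le\frac12.\qquad∎$$

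### A.7 Proof of Theorem 5.1

Use A.6 with $\kappa=1/4$, any $\ell$-regular bipartite multigraph, and any $\ell$ with $2^\ell\ge2N+2$. Then $|S|\le4^\ell$. The environment draws the left labelings uniformly and independently of the actions. Each right labeling is chosen by the preceding action. Copying $x$ is feasible.

Consider an $(\epsilon,\delta)$-feasible policy with $M$ memory states. Condition on its seed and on all its internal random bits, which leaves $x$ uniform. The vector $x'$ is now determined by the memory at the second blank state, so it takes at most $M$ values.

By Hoeffding's inequality, $x$ differs from a given vector on fewer than $N\ell/4$ edges with probability at most $e^{-N\ell/8}$. Lemma A.1 therefore gives $1/2\le Me^{-N\ell/8}$. Hence
$$M\ge\tfrac12e^{N\ell/8}\ge\tfrac12|S|^{N/12},$$
and (5) completes the proof. ∎

### A.8 Proof of Theorem 5.2

The linear-size gap-preserving reductions of [21, 22] let us assume that every clause has three distinct variables and every variable occurs exactly five times. They change only the constants $\kappa_0$ and $c_*$. A formula with $v$ variables then has $5v/3$ clauses and $5v$ occurrences.

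Use A.6 with $\kappa=\kappa_0/6$. For $v\ge3N$ put $\ell=15\lceil v/(3N)\rceil$, so that $5v\le N\ell\le10v$. Assign at most $\ell/5$ variables to each left vertex and at most $\ell/3$ clauses to each right vertex. Each occurrence becomes an edge between the vertex of its variable and the vertex of its clause. Add dummy edges to make the graph $\ell$-regular.

Read signs as truth values of variables. A left labeling is *legal* if it gives the same value to all occurrences of each of its variables. A right labeling is legal if it satisfies each of its clauses. Dummy edges must have sign $+1$ at both ends. The agent chooses every labeling, and an illegal choice is replaced by a fixed legal one.

If the formula is satisfiable, the agent can make $x=x'$, so the instance is feasible.

Suppose instead that every assignment falsifies at least a fraction $\kappa_0$ of the clauses. On any trajectory, $x$ defines an assignment, and each clause it falsifies has an edge with $x_e\ne x'_e$. There are at least $5\kappa_0v/3\ge\kappa N\ell$ such edges. Every trajectory is thus far, and Lemma A.1 excludes any $(\epsilon,\delta)$-feasible policy.

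The instance is built in time polynomial in its length, and
$$\log|I|=O(\ell+j+q+\log N).$$
Below, $v\to\infty$ with $L,\epsilon,\delta$ fixed. The constants in $O(\cdot)$ depend at most on $\kappa$.

(a) Here $N$ is fixed, and $\log|I|=O(v/N)$ for large $v$. By (5), the assumed algorithm runs in time $2^{O(c_1v)}$, and the construction takes time $2^{O(v/N)}$. Choosing $c_1$ small also makes $N\ge q$ large. The total time is then $O(2^{c_*v})$, contradicting Gap-ETH.

(b) When $\delta=0$, any $j$ is allowed. Take $j=\lceil\sqrt{v/(gq)}\rceil$. For large $v$ we have $v\ge3N$, $\ell\le10v/N\le10j$ and $gqj^2\le4v$. Hence $\log|I|=O(j)$ and $\log(2K)=O(j)$, while $L\epsilon^{-2}=O(gq)$. The assumed algorithm runs in time $2^{O(c_1gqj^2)}=2^{O(c_1v)}$, and the construction takes time $2^{o(v)}$. For small $c_1$ this again contradicts Gap-ETH. ∎
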